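# A SHORT PROOF OF EQUILIBRIUM CONVERGENCE IN TIME-VARYING GAMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the theorem of Duvocelle, Mertikopoulos, Staudigl and Vermeulen that mirror descent with noisy gradients converges almost surely to Nash equilibrium when the stage games approach a strictly monotone limit. We prove it by estimating two expectations: the time that play spends outside a ball around the equilibrium, and the distance that it travels there. Both are finite, and convergence follows from the triangle inequality. The proof uses no martingale limit theorem, either directly or through the Robbins–Siegmund lemma. It also shows that the theorem's Bregman reciprocity hypothesis can be deleted.

*Key words and phrases.* Nash equilibrium; mirror descent; time-varying games; almost sure convergence.

## 1. Introduction

The basic estimates of online learning control the *average* quality of an agent's decisions, usually in expectation. Convergence to equilibrium asks for more, since an average bound leaves room for play to stray from equilibrium infinitely often. The usual way to exclude this is to prove that an energy function converges along almost every trajectory, and then to identify its limit. The first task calls for martingale limit theory, and the second for a continuity assumption on the energy. This leads to the question studied here: *Can convergence to equilibrium be read directly from a bound in expectation, without proving that the energy converges?*

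**Our contributions and prior work.** We answer this question affirmatively for the main equilibrium convergence result of Duvocelle et al. [5, Theorem 7.2]. The regret, tracking and ergodic results of that paper are separate statements and are not treated here.

*The energy argument.* The proof in [5] adapts a scheme used for fixed games by Mertikopoulos and Zhou [8] and Mertikopoulos et al. [7]. It has three parts:

1. Doob's theorem shows that the Bregman divergence between the equilibrium and the current action converges.
2. A martingale law of large numbers and a second use of Doob's theorem produce a subsequence of play tending to the equilibrium.
3. A "reciprocity" assumption forces the divergence to vanish along that subsequence.

The shortest version of this argument that we know merges the first two parts by invoking the theorem of Robbins and Siegmund [12]; see Yousefian et al. [14] for its use with mirror-prox methods. That version still rests on supermartingale convergence, and it still needs the third part.

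*The length argument.* We need neither ingredient. Telescoping the one-step inequality in expectation shows that play spends finite time outside any ball around the equilibrium, where stage $t$ counts for a time equal to its step-size. The conditional mean speed of play is bounded, so the distance traveled outside the ball is finite too. The first fact makes play return to the ball infinitely often. The second prevents its late excursions from going far. The only probabilistic tools are the basic rules of conditional expectation and termwise integration of nonnegative series.

*Related ideas.* It is classical that a slowly varying nonnegative sequence with a finite step-size-weighted sum tends to zero. This principle appears in Alber et al. [1] and Bertsekas and Tsitsiklis [2], and Orabona [10] used it to simplify the analysis of stochastic gradient descent. Closest to our argument is the abstract theorem of Li and Milzarek [6, Theorem 2.1(ii)], which derives almost sure convergence from a weighted sum of expectations and a bound on the increments. It could replace the second half of our proof, but it is itself proved by martingale convergence followed by a crossing argument. Our simplification is to discard the steps taken inside the ball *before* summing. The remaining increments are absolutely summable, so no cancellation in the noise is needed to control them.

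**Notation.** For a finite-dimensional normed space $\mathcal V$, we denote the dual space by $\mathcal V^*$, the dual norm by $\|\cdot\|_*$ and the pairing by $\langle y,x\rangle$. Products carry the norm $\|x\|^2=\sum_i\|x_i\|^2$, and $\operatorname{ri}$ denotes relative interior. As in [5], subscripts index players and superscripts index stages.

## 2. Preliminaries

**2.1. Concave games.** There are finitely many players $i\in\mathcal N$. Player $i$ has a nonempty compact convex action set $\mathcal X_i$ in a finite-dimensional normed space $\mathcal V_i$. We put $\mathcal X=\prod_i\mathcal X_i$, $\mathcal V=\prod_i\mathcal V_i$ and $R=\operatorname{diam}(\mathcal X)$.

A *concave game* is given by $C^1$ payoff functions $u_i\colon\mathcal X\to\mathbb R$, each concave in the player's own action $x_i$. Its *gradient field* is the continuous map $v=(v_i)_{i\in\mathcal N}$ with $v_i=\nabla_{x_i}u_i$.

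**2.2. Nash equilibrium and monotonicity.** Every concave game has a Nash equilibrium $\hat x$ (Debreu [4]). The players' first-order conditions add up to
$$\langle v(\hat x),x-\hat x\rangle\le0\quad\text{for all }x\in\mathcal X.\tag{2.1}$$
The game is *strictly monotone* if $\langle v(x')-v(x),x'-x\rangle<0$ whenever $x'\ne x$. In that case, (2.1) gives
$$g(x):=\langle v(x),\hat x-x\rangle\ \ge\ \langle v(x)-v(\hat x),\hat x-x\rangle>0\quad\text{for all }x\ne\hat x.\tag{2.2}$$
Any equilibrium $x$ has $g(x)\le0$ by its own first-order condition, so $\hat x$ is unique.

## 3. Problem setup

**3.1. The stage game sequence.** At stage $t=1,2,\dots$, the players face a concave game $\mathcal G^t$ on $\mathcal X$ with gradient field $v^t$. Its distance from a fixed concave game $\mathcal G$ with gradient field $v$ is measured by
$$B^t=\sum_{i\in\mathcal N}\max_{x\in\mathcal X}\|v_i^t(x)-v_i(x)\|_*.$$
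We say that $\mathcal G^t$ *converges* to $\mathcal G$ if $B^t\to0$. The stage games may be random or depend on past play, in which case conditions on $B^t$ are understood almost surely.

**3.2. Signals and feedback.** Let $(\mathcal F^t)_{t\ge0}$ be the filtration describing the history of play. The action profile $X^t$ is $\mathcal F^{t-1}$-measurable. After playing it, the players receive an $\mathcal F^t$-measurable signal $Y^t=(Y_i^t)_{i\in\mathcal N}\in\mathcal V^*$ such that
$$\mathbb E[Y^t\mid\mathcal F^{t-1}]=v^t(X^t),\qquad \mathbb E[\|Y^t\|_*^2\mid\mathcal F^{t-1}]\le M^2,\tag{3.1}$$
for a constant $M$. Relative to the limit game, the signal has the $\mathcal F^{t-1}$-measurable bias
$$b^t=\mathbb E[Y^t\mid\mathcal F^{t-1}]-v(X^t),\tag{3.2}$$
and (3.1) gives $\|b^t\|_*\le B^t$.

## 4. Distributed learning

Each player has a *distance-generating function* $h_i\colon\mathcal X_i\to\mathbb R$, extended by $+\infty$ outside $\mathcal X_i$. As in [5], $h_i$ is continuous and $K_i$-strongly convex on $\mathcal X_i$, and $\partial h_i$ has a continuous selection $\nabla h_i$ on $\mathcal X_i^\circ=\operatorname{dom}\partial h_i$.

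The sum $h(x)=\sum_ih_i(x_i)$ has the same properties, with $K=\min_iK_i>0$ and $\mathcal X^\circ=\prod_i\mathcal X_i^\circ$. For $p\in\mathcal X$, $x\in\mathcal X^\circ$ and $y\in\mathcal V^*$, its *Bregman divergence* and *prox-mapping* are
$$D(p,x)=h(p)-h(x)-\langle\nabla h(x),p-x\rangle,\qquad P(x,y)=\operatorname*{argmin}_{x'\in\mathcal X}\{\langle y,x-x'\rangle+D(x',x)\}.$$
Strong convexity gives
$$D(p,x)\ge\tfrac K2\|p-x\|^2.\tag{4.1}$$

Play starts at a fixed point $X^1\in\mathcal X^\circ$, for instance the minimizer of $h$. Given deterministic step-sizes $\gamma^t\ge0$, it evolves as
$$X^{t+1}=P(X^t,\gamma^tY^t).\tag{4.2}$$
The minimization separates across players, so this is Algorithm 2 of [5] written for the whole profile.

We use two standard estimates (cf. Nemirovski et al. [9]), which are proved in Appendix A.

**Lemma 4.1.** *Let $x\in\mathcal X^\circ$, $y\in\mathcal V^*$ and $x^+=P(x,y)$. Then $x^+\in\mathcal X^\circ$ and, for every $p\in\mathcal X$,*
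$$\|x^+-x\|\le\|y\|_*/K,\tag{4.3}$$
$$D(p,x^+)\le D(p,x)+\langle y,x-p\rangle+\|y\|_*^2/K.\tag{4.4}$$

## 5. Convergence to Nash equilibrium

**5.1. The main theorem.** The following is Theorem 7.2 of [5] without its reciprocity hypothesis.

**Theorem 5.1.** *Let the concave games $\mathcal G^t$ converge to a strictly monotone game $\mathcal G$ with Nash equilibrium $\hat x$. Suppose that play follows (4.2), that the signals satisfy (3.1), and that*
$$\sum_{t=1}^\infty\gamma^t=\infty,\qquad\sum_{t=1}^\infty(\gamma^t)^2<\infty,\qquad\sum_{t=1}^\infty\gamma^tB^t<\infty.\tag{5.1}$$
*Then $X^t\to\hat x$ with probability $1$.*

*Remark 1.* The reciprocity property used in the proof in [5] is that $x^t\to p$ implies $D(p,x^t)\to0$. The displayed condition (RC) there states the reverse implication, which is automatic by (4.1). Theorem 5.1 covers both readings.

*Remark 2.* Reciprocity is a real restriction. Pauwels [11, Theorem 1] shows that, for a Legendre function continuous on a compact convex domain with nonempty interior, it holds exactly when the domain is a polytope. For example, it fails for the strongly convex function $h(x)=-\sqrt{1-\|x\|_2^2}$ on the unit disc [11, Section 2.1]. Theorem 5.1 applies to this $h$.

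The proof has one probabilistic step, which bounds the time and the distance accumulated away from $\hat x$. For $\delta>0$, define the $\mathcal F^{t-1}$-measurable indicator
$$I^t=\mathbf 1\{\|X^t-\hat x\|\ge\delta\}.$$

**Proposition 5.2.** *Under the hypotheses of Theorem 5.1, for each $\delta>0$ we have almost surely*
$$\sum_{t=1}^\infty\gamma^tI^t<\infty\qquad\text{and}\qquad\sum_{t=1}^\infty I^t\|X^{t+1}-X^t\|<\infty.\tag{5.2}$$

*Proof.* By (2.2), continuity and compactness, there is a constant $c>0$ such that $g(x)\ge c$ whenever $\|x-\hat x\|\ge\delta$. Since $g\ge0$, this means that $cI^t\le g(X^t)$.

Put $D^t=D(\hat x,X^t)\ge0$, which is integrable by (4.4) and induction. Apply (4.4) with $p=\hat x$ and condition on $\mathcal F^{t-1}$ to get
$$c\gamma^tI^t\le\gamma^tg(X^t)\le\mathbb E[D^t-D^{t+1}\mid\mathcal F^{t-1}]+R\gamma^t\|b^t\|_*+\frac{(\gamma^t)^2}{K}\mathbb E[\|Y^t\|_*^2\mid\mathcal F^{t-1}].\tag{5.3}$$
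Suppose first that the $B^t$ are deterministic. Taking expectations and telescoping gives
$$c\,\mathbb E\sum_t\gamma^tI^t\le D^1+R\sum_t\gamma^tB^t+\frac{M^2}{K}\sum_t(\gamma^t)^2<\infty.\tag{5.4}$$
By (4.3) and (3.1), we have $\mathbb E[\|X^{t+1}-X^t\|\mid\mathcal F^{t-1}]\le M\gamma^t/K$. As $I^t$ is $\mathcal F^{t-1}$-measurable, it follows that
$$\mathbb E\sum_tI^t\|X^{t+1}-X^t\|\le\frac MK\,\mathbb E\sum_t\gamma^tI^t<\infty.\tag{5.5}$$
Both series in (5.2) have finite mean, so both are finite almost surely.

If the $B^t$ are random, fix $n\in\mathbb N$ and multiply (5.3) by $\chi^t=\mathbf 1\{\sum_{s\le t}\gamma^s\|b^s\|_*\le n\}$. This indicator is $\mathcal F^{t-1}$-measurable and nonincreasing in $t$. Hence $\chi^t(D^t-D^{t+1})\le\chi^tD^t-\chi^{t+1}D^{t+1}$, and the sum still telescopes. We obtain (5.4) and (5.5) with $\chi^tI^t$ in place of $I^t$ and $n$ in place of $\sum_t\gamma^tB^t$. Thus (5.2) holds almost surely on the event $\{\sum_t\gamma^tB^t\le n\}$, where every $\chi^t$ equals $1$. The union of these events over $n$ has probability $1$. □

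The rest of the argument concerns a single trajectory.

*Proof of Theorem 5.1.* Fix $\delta>0$ and a trajectory satisfying (5.2). Since $\sum_t\gamma^t=\infty$, we have $I^t=0$ infinitely often. Given $t$, let $\tau\ge t$ be the first stage with $I^\tau=0$. Then $I^s=1$ for $t\le s<\tau$, so
$$\|X^t-\hat x\|\le\|X^\tau-\hat x\|+\sum_{s=t}^{\tau-1}\|X^{s+1}-X^s\|\le\delta+\sum_{s=t}^\infty I^s\|X^{s+1}-X^s\|.$$
The last sum is the tail of a convergent series. Therefore $\limsup_{t\to\infty}\|X^t-\hat x\|\le\delta$ almost surely. Taking $\delta=1,\frac12,\frac13,\dots$ completes the proof. □

**5.2. Signals with growing variance.** The revised version of [5] also considers biased signals whose moment bounds depend on $t$, as happens with payoff-based feedback. The mean speed of play may then be unbounded, so (5.5) is unavailable. The following supplement, which is not needed for Theorem 5.1, shows that martingale limit theorems and reciprocity can still be avoided.

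**Theorem 5.3.** *Let $\mathcal G$ be strictly monotone with equilibrium $\hat x$. Let play follow (4.2) with square-integrable, $\mathcal F^t$-measurable signals $Y^t$ that need not satisfy (3.1). Define $b^t$ by (3.2), and put*
$$\varepsilon^t=\mathbb E\big[R\gamma^t\|b^t\|_*+(\gamma^t)^2\|Y^t\|_*^2/K\big].$$
*If $\sum_t\gamma^t=\infty$ and $\sum_t\varepsilon^t<\infty$, then $X^t\to\hat x$ with probability $1$.*

The idea is to use (4.4) a second time, with the starting point of an excursion as the reference point.

*Proof.* Fix $\delta>0$. Inequality (5.3) remains valid and gives $c\,\mathbb E\sum_t\gamma^tI^t\le D^1+\sum_t\varepsilon^t<\infty$. In particular, $I^t=0$ infinitely often, almost surely.

Fix $n$. Let $\sigma$ be the first stage $t\ge n$ with $\|X^t-\hat x\|\ge2\delta$, and let $\tau$ be the first stage $t\ge\sigma$ with $I^t=0$. Each is infinite if there is no such stage. Almost surely on $\{\sigma<\infty\}$, we have $\tau<\infty$ and $\|X^\tau-X^\sigma\|\ge\delta$.

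Put $J^t=\mathbf 1\{\sigma\le t<\tau\}\le I^t$ and fix $T>n$. When $\sigma\le T$, sum (4.4) with $p=X^\sigma$ over $\sigma\le t<\min(\tau,T)$. Using $D(X^\sigma,X^\sigma)=0$ and (4.1), we get
$$\frac{K\delta^2}{2}\mathbf 1\{\tau\le T\}\le\sum_{t=n}^{T-1}J^t\Big[\gamma^t\langle Y^t,X^t-X^\sigma\rangle+\frac{(\gamma^t)^2}{K}\|Y^t\|_*^2\Big].$$
Terms with $J^t=0$ are read as zero, so this also holds when $\sigma>T$.

The vector $J^t(X^t-X^\sigma)$ is determined by $X^1,\dots,X^t$, hence is $\mathcal F^{t-1}$-measurable. Its norm is at most $RI^t$. Let $G=\max_{\mathcal X}\|v\|_*$, take expectations, and let $T\to\infty$. This yields
$$\frac{K\delta^2}{2}\,\mathbb P\big(\|X^t-\hat x\|\ge2\delta\text{ for some }t\ge n\big)\le\sum_{t=n}^\infty\big(RG\,\gamma^t\,\mathbb E[I^t]+\varepsilon^t\big).$$
The right-hand side tends to $0$ as $n\to\infty$. So, almost surely, $\|X^t-\hat x\|<2\delta$ for all large $t$. Taking $\delta=1,\frac12,\frac13,\dots$ proves the claim. □

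## 6. Concluding remarks

The proofs use the limit game only through the continuity of $v$ and the positivity of $g$ away from $\hat x$. They therefore apply to any globally variationally stable equilibrium in the sense of [8]. The stage games enter only through the bias $b^t$, so neither their concavity nor the condition $B^t\to0$ is needed once (5.1) holds.

We do not claim that $D(\hat x,X^t)\to0$ in the absence of reciprocity. When reciprocity holds, this follows at once from $X^t\to\hat x$.

## Appendix A. Prox-mappings

We use three textbook facts [13, Theorems 6.1, 6.3 and 23.4]:

- If $x\in\mathcal X$ and $p\in\operatorname{ri}\mathcal X$, the half-open segment $(x,p]$ lies in $\operatorname{ri}\mathcal X$.
- The set $\operatorname{ri}\mathcal X$ is dense in $\mathcal X$.
- We have $\operatorname{ri}\mathcal X\subseteq\mathcal X^\circ$.

*Proof of Lemma 4.1.* Put $w=\nabla h(x)+y$. The point $x^+$ minimizes $h-\langle w,\cdot\rangle$, so $w\in\partial h(x^+)$ and $x^+\in\mathcal X^\circ$.

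Let $p\in\operatorname{ri}\mathcal X$ and $z=x^++\lambda(p-x^+)$ with $0<\lambda\le1$. Adding the subgradient inequalities at $z$ and $x^+$ and dividing by $\lambda$ gives $\langle\nabla h(z)-w,p-x^+\rangle\ge0$. Letting $\lambda\to0$ and using the continuity of $\nabla h$, we obtain
$$\langle\nabla h(x^+)-\nabla h(x),x^+-p\rangle\le\langle y,x^+-p\rangle.$$
By density, this holds for all $p\in\mathcal X$. Expanding the definition of $D$ (the three-point identity of Chen and Teboulle [3]) turns it into
$$D(p,x^+)-D(p,x)+D(x^+,x)\le\langle y,x^+-p\rangle.\tag{A.1}$$
With $p=x$, (A.1) and (4.1) give $K\|x^+-x\|^2\le\|y\|_*\|x^+-x\|$, which proves (4.3). For general $p$, drop the term $D(x^+,x)\ge0$ from (A.1). By (4.3),
$$\langle y,x^+-p\rangle=\langle y,x-p\rangle+\langle y,x^+-x\rangle\le\langle y,x-p\rangle+\|y\|_*^2/K,$$
which proves (4.4). □
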